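# Unique factorization and fast nonparametric estimation for partially observed Langevin cascades with fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cascade of $p$ scalar equations $dX^j_t=-b_j(X^j_t)dt+dX^{j+1}_t$, where $X^{p+1}=\sigma B$, $B$ is a fractional Brownian motion of any Hurst index $H\in(0,1)$, and only $X^1$ is observed. For increasing bi-Lipschitz drifts vanishing at $0$, we prove that one infinite trajectory determines $H$, $\sigma$, the depth $p$ and every function $b_j$, up to exchanges of adjacent linear layers.

We then assume that $p$ is known, that the drifts lie in a bounded class of $C^\infty$ functions which are affine on each side of a compact interval, and that each pair of adjacent layers is bounded away from a linear pair. From observations on $[0,T]$ with step at most $T^{-p/H}$, an estimator which uses neither $H$ nor $\sigma$ recovers $b_j/b_j'(0)$, for $j\le p-1$, at the rate $T^{-(p-j+1/2-H)+\varepsilon}$. It recovers the whole function $b_j$, for $j\le p-2$, at the rate $T^{-(p-j-1/2-H)+\varepsilon}$. All these exponents exceed the parametric value $1/2$, and they are minimax. For $b_{p-1}'(0)$ and $b_p$ we obtain consistency only.

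## 1 Introduction

### 1.1 Context and background

Drift estimation for equations driven by fractional Brownian motion (fBm) was first understood for one linear equation, by maximum likelihood [KL] and by least squares [HN]. El Onsy, Es-Sebaiy and Viens [EEV], following the Brownian study [BPS], asked what happens when one path must reveal several drifts, because its noise solves another, unobserved equation. Their model is
$$dX_t=-\theta X_tdt+dV_t,\qquad dV_t=-\rho V_tdt+dB_t,$$
and they study estimators of $(\theta,\rho)$ at the rate $\sqrt T$.

This is the linear case, with $p=2$, of the cascade
$$dX^j_t=-b_j(X^j_t)\,dt+dX^{j+1}_t\quad(1\le j\le p),\qquad X^{p+1}=\sigma B,\quad\sigma>0.\tag{1}$$
We call $X^j$ the $j$th *layer*, $X^1$ the *output*, and $\sigma B$ the *source*. The general question behind [EEV] is how much of such a hidden structure the output reveals, and how fast. We study it for any depth, with each drift an unknown function.

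Earlier work on hidden layers of this kind is linear. The two-layer model is treated further in [EV], and linear cascades of any depth in [ACC, KLe]. Other partially observed linear systems appear in [BK, C, GG]. For a single nonlinear fractional equation, [PTV, HR] construct parametric estimators under an identifiability hypothesis, and [CM] treats nonparametric estimation. A single nonlinear equation with coloured noise is considered in [DRLW]. We know of no identifiability theorem and no estimator for (1) with a nonlinear hidden layer.

Several of our ideas have precedents elsewhere. Uniqueness of a composition up to commuting factors is the theme of Ritt's theorem on polynomials [R]; see also [BC] for a static nonlinearity between two linear filters. Estimating a relation quickly by keeping a residual small is the principle of cointegration [EG, S]. We test additive functionals on loops, as Livšic did [Li]. Our anti-concentration step is a Gaussian version of Erdős's monotonicity argument [E].

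### 1.2 Summary of results and heuristics

Call a drift $b$ *admissible* if $b(0)=0$ and its difference quotients lie in $[L^{-1},L]$ for some $L$. For a hidden layer the condition $b(0)=0$ costs nothing, since only the increments of that layer are transmitted.

- Section 2 collects facts on fBm and on the solution map.

- Section 3 settles identifiability for admissible drifts (Theorem 2). Two cascades have the same stationary output law if and only if they have the same $H$, $\sigma$ and $p$, and differ by exchanges of adjacent linear layers. In particular, the model of [EEV] determines $\{\theta,\rho\}$ only as an unordered pair. The moment map used there is symmetric, and must be restricted to $\theta<\rho$ or to $\theta>\rho$ before it is inverted.

- Section 4 treats discrete observations, for drifts in a bounded class of smooth functions whose second derivatives vanish outside a fixed interval.

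  - If $p$ is bounded and $(H,\sigma)$ lies in a compact set, the whole parameter is estimated consistently up to these exchanges, however slowly the step tends to $0$ (Theorem 3).

  - Suppose that $p$ is known, that adjacent pairs of layers are bounded away from linear pairs, and that the step is at most $T^{-p/H}$. Put
  $$\theta_j=b_j'(0),\qquad\varphi_j=b_j/\theta_j,\qquad r_j=p-j+\tfrac12-H.$$
  For $j\le p-1$, Theorem 7 estimates the *shape* $\varphi_j$, the *slope* $\theta_{j-1}$ (if $j\ge2$), and the path of $X^j$ with error $T^{-r_j+\varepsilon}$. The estimator runs the data backwards through a candidate cascade and selects the candidate with the smallest reconstructed source.

  - These exponents for the shapes and slopes cannot be improved over the class, even with continuous observation (Theorem 8).

  - Here is why they arise. An error $\delta$ in the shape $\varphi_j$ adds a random walk of size at least $\delta\sqrt T$ to the reconstructed layer $j+1$. Each deeper layer integrates it once more. The resulting error $\delta T^{p-j+1/2}$ is visible when it exceeds the size $T^H$ of the source. An error in the slope $\theta_j$ adds only a multiple of the stable process $X^{j+1}-X^j$. It becomes a random walk one level later, provided $b_j$ or $b_{j+1}$ is nonlinear. This mechanism is absent from linear cascades.

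We do not claim that the condition on the step is sharp. We do not address the numerical minimization, or the optimal rates for $\theta_{p-1}$ and $b_p$.

## 2 Preliminaries

We write $\|h\|$ for the Lipschitz constant of a function and $|\cdot|_q$ for the norm of $L^q(\Omega)$. Constants $C$ may change from line to line. Initial values are deterministic.

Let $\mathbb V$ be the separable Banach space of continuous $v:\mathbb R\to\mathbb R$ with $v_t=o(|t|)$ at infinity, normed by $\sup_t|v_t|/(1+|t|)$. We take $B$ two-sided, so that it is a Gaussian element of $\mathbb V$ with ergodic increments. We use four standard facts, in which $c_H$ denotes various positive constants.

**(F1)** For $e\in C_c^\infty(\mathbb R)$, the function $e-e_0$ belongs to the Cameron–Martin space of $B$. Its squared norm is $c_H\int|\hat e(\xi)|^2|\xi|^{1+2H}d\xi\le C\|e\|_{W^{2,2}}^2$. Hence the support of $B$ is $\{v\in\mathbb V:v_0=0\}$.

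**(F2)** One has $B_t=c_H\int[(t-u)_+^{H-1/2}-(-u)_+^{H-1/2}]dW_u$ for a Brownian motion $W$. The increments of $W$ are recovered from the past increments of $B$ by a map which commutes with time shifts [PT].

**(F3)** (Gaussian Poincaré inequality.) If a smooth functional $A$ of $B$ has derivative $\int P\,de$ in the direction $e$, then $|A-EA|_4\le C\,|\,\|P\|_{\mathcal H}|_4$. Here $\|P\|_{\mathcal H}^2=c_H\int|\hat P(\xi)|^2|\xi|^{1-2H}d\xi$.

**(F4)** Let $D$ be a $C^1$ process adapted to $(B_t)_{t\ge0}$, with $D_0=0$. The relative entropy of the law of $B+D$ with respect to that of $B$ on $[0,T]$ is at most
$$C\int_0^T\Big(t^{1/2-H}\sup_{s\le t}|\dot D_s|_2+\mathbf 1_{H>1/2}\int_0^t\frac{|\dot D_t-\dot D_s|_2}{(t-s)^{H+1/2}}\,ds\Big)^2dt .$$
This combines the bound of entropy by energy for adapted Brownian drifts [Le] with the explicit inverse of the Volterra operator of fBm [NO].

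**The solution map.** Put $Y^j=X^{j+1}-X^j$. Then $\dot Y^j=b_j(X^j)$, so (1) is solved path by path. Suppose that $dx=-b(x)dt+dv$ and $d\tilde x=-\tilde b(\tilde x)dt+d\tilde v$ with admissible drifts, and let $w=v-\tilde v$. Variation of constants and an integration by parts give
$$|x_t-\tilde x_t|\le e^{-\frac{t-s}L}\big(|x_s-\tilde x_s|+|w_t-w_s|\big)+\int_s^te^{-\frac{t-u}L}\big(L|w_t-w_u|+\|b-\tilde b\||\tilde x_u|\big)du.\tag{2}$$
Letting $s\to-\infty$, we see that each $v\in\mathbb V$ has a unique solution $S_bv\in\mathbb V$. It depends only on the past increments of $v$, commutes with shifts, is Lipschitz in $v$, and is continuous in $b$.

For a cascade $b=(b_1,\dots,b_p)$ we write $S_b=S_{b_1}\cdots S_{b_p}$. The layers $\bar X^j=S_{b_j}\cdots S_{b_p}(\sigma B)$ are jointly stationary and ergodic. The process $\Xi_t=\|B_{t+\cdot}-B_t\|_{\mathbb V}$ is stationary with Gaussian tails. By (2), for $j\le p$,
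$$|\bar X^j_t|\le C\,\Xi_t,\qquad|X^j_t-\bar X^j_t|\le C(1+\Xi_0)e^{-t/C}.\tag{3}$$

**Derivatives.** Let the drifts be smooth, and move the source in a direction $e$ with $e_0=0$. The derivatives $x^i,y^i$ of $X^i,Y^i$ satisfy
$$x^{p+1}=e,\qquad y^i=x^{i+1}-x^i,\qquad\dot y^i=b_i'(X^i)x^i,\qquad y^i_0=0.$$
Fix a horizon $t_*$ and define
$$\Pi_ig(t)=\int_t^{t_*}\exp\Big(-\int_t^ub_i'(X^i_s)ds\Big)g(u)\,du .$$
Then $(\Pi_ig)'=b_i'(X^i)\Pi_ig-g$ and $\|\Pi_ig\|_{W^{1,2}}\le C\|g\|_{L^2}$. Integration by parts on $[0,t_*]$ gives
$$\int gy^i=\int b_i'(X^i)(\Pi_ig)\,x^{i+1},\qquad\int gx^i=-\int(\Pi_ig)'x^{i+1}.\tag{4}$$
Starting from a function $g_j$, put $P_i=\Pi_ig_i$ and $g_{i+1}=-\dot P_i$ for $j\le i\le p$. Then
$$\int g_jx^j=\int g_{p+1}e=\int P_p\,de,\qquad g_i=g_{p+1}+\sum_{k=i}^pb_k'(X^k)P_k.\tag{5}$$

## 3 Unique factorization

Write $b\sim c$ if the cascade $c$ is obtained from $b$ by successive exchanges of adjacent linear drifts. On locally bounded measurable functions on $[0,\infty)$, define the bijections
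$$M_{b_j}x=x+\int_0^\cdot b_j(x_s)ds,\qquad M_b=M_{b_p}\cdots M_{b_1}.$$
Thus $M_b$ maps the output of a cascade started at rest to its source.

**Lemma 1.** *If $b=(b_1,\dots,b_p)$ and $c=(c_1,\dots,c_{p'})$ are admissible and $M_b=M_c$, then $p=p'$ and $b\sim c$.*

**Proof.** *Step 1: loops.* Put $x^1=x$ and $x^{k+1}=M_{b_k}x^k$. Let $\mathcal L_k$ be the set of $x$ for which $x^1,\dots,x^k$ have compact support. On this set let $I_k^b(x)=\int_0^\infty b_k(x^k)dt$.

For $x\in\mathcal L_k$, the function $x^{k+1}$ is eventually equal to $I^b_k(x)$. If this number is nonzero, $M_bx(t)$ has its sign and exact order $t^{p-k}$ as $t\to\infty$. Otherwise $M_bx(t)=o(t^{p-k})$. Taking $x=\mathbf 1_{[0,1]}$ gives $p=p'$. By induction on $k$, the sets $\mathcal L_k$ are the same for $b$ and $c$, and $I_k^b,I_k^c$ have the same sign on them.

Both functionals are additive under concatenation of loops. If they take both signs, then
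$$I_k^c=\nu_kI_k^b\quad\text{on }\mathcal L_k\tag{6}$$
for some $\nu_k>0$. Indeed, suppose that a positive loop and a negative loop had different ratios $I^c_k/I^b_k$. Concatenating suitable numbers of copies would give $I^b_k$ and $I^c_k$ opposite signs.

For $k=1$, (6) gives $c_1=\mu b_1$ with $\mu>0$. We now use induction on $p$, the case $p=1$ being immediate. If $\mu=1$, we cancel the first layer. So assume that $p\ge2$ and $\mu\ne1$.

*Step 2: $b_1$ is linear.* Let $y_t=\int_0^tb_1(x)ds$. A loop in $\mathcal L_2$ can bring $y$ to any level and pause there, with $x=0$, for any length of time. Hence $I_2^b$ takes both signs, and (6) reads
$$\int F(x_t,y_t)dt=0,\qquad F(\xi,y)=c_2(\xi+\mu y)-\nu_2b_2(\xi+y).$$
Inserting a pause shows that $F(0,y)=0$, that is, $c_2(\mu y)=\nu_2b_2(y)$.

Next insert a value $\xi_+>0$ for the time $s/b_1(\xi_+)$, followed by $\xi_-<0$ for the time $s/|b_1(\xi_-)|$. Dividing by $s\to0$ gives $F(\xi_+,y)/b_1(\xi_+)=F(\xi_-,y)/b_1(\xi_-)$. Therefore, for some continuous function $f$,
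$$b_2(y+\xi/\mu)-b_2(y+\xi)=f(y)\,b_1(\xi).$$
Average over $y\in[0,N]$, along a sequence $N\to\infty$ for which $b_2(N)/N\to m>0$. The left side tends to $m(\mu^{-1}-1)\xi$. Hence $b_1$ is linear, and so is $c_1$.

*Step 3: linear blocks.* Suppose that the first $k$ drifts of both cascades are linear. Put $P(s)=\prod_{i\le k}(s+b_i')$ and $Q(s)=\prod_{i\le k}(s+c_i')$. If $P=Q$, the two blocks differ by a permutation, and we cancel them. It remains to show that if $P\ne Q$, then $k<p$ and $b_{k+1},c_{k+1}$ are linear; the argument can then be repeated.

Let $w\in W^{k,\infty}$ have compact support in $(0,\infty)$, and take $x=w^{(k)}$. The layers of index $k+1$ are $P(\partial)w$ and $Q(\partial)w$. Since these are not identical for all $w$, we have $k<p$. Long plateaus of $w$ give both signs to $I^b_{k+1}$, so
$$\int c_{k+1}(Q(\partial)w)\,dt=\nu_{k+1}\int b_{k+1}(P(\partial)w)\,dt .$$
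The Thue–Morse $\pm1$ step function on $2^k$ equal cells is orthogonal to polynomials of degree less than $k$. Its $k$th primitive therefore has compact support. Tile an interval with ever shorter copies of this step function, multiply by $a$, and add the result to $w^{(k)}$, where $w$ is smooth. The changes in the lower derivatives of $w$ tend to zero. Since the interval is arbitrary, we obtain
$$\Delta_ac_{k+1}\big(Q(\partial)w(t)\big)=\nu_{k+1}\Delta_ab_{k+1}\big(P(\partial)w(t)\big),$$
where $\Delta_ah(u)=h(u+a)+h(u-a)-2h(u)$.

The polynomials $P$ and $Q$ are linearly independent, so the two arguments can be chosen independently. Both second differences are therefore constant in $u$. For a Lipschitz function such a constant must vanish. As $a$ is arbitrary, both drifts are linear. ∎

**Theorem 2.** *Consider two models (1), with parameters $(H,\sigma,b)$ and $(\tilde H,\tilde\sigma,c)$, admissible drifts and arbitrary depths. Their stationary outputs have the same law if and only if $H=\tilde H$, $\sigma=\tilde\sigma$ and $b\sim c$. In every other case, the laws of their outputs on $C[0,\infty)$ are mutually singular, whatever the initial values.*

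**Proof.** Linear layers commute, which proves sufficiency. The last assertion follows from the first, from (3) and from the ergodic theorem.

Suppose that the stationary laws agree. As $t\to0$ we have $E(\bar X^1_t-\bar X^1_0)^2\sim\sigma^2t^{2H}$, so $H=\tilde H$ and $\sigma=\tilde\sigma$.

Taking expectations in (1) gives $Eb_j(\bar X^j_0)=0$. The past of $\bar X^j$ determines the past of $\bar X^{j+1}$ up to an additive constant. For $j<p$, only one choice of this constant gives
$$\lim_{T\to\infty}\frac1T\int_{-T}^0b_{j+1}(\bar X^{j+1}_t)dt=0,$$
because $b_{j+1}$ increases at rate at least $1/L$. Thus the increments of the source are a causal function of the output, and this function commutes with shifts.

Apply the two resulting maps to the same stationary output. We obtain two fBms $B,\tilde B$ whose increments are jointly stationary and generate the same filtration $(\mathcal F_t)$. They satisfy $S_b(\sigma B)=S_c(\sigma\tilde B)$. Their difference is the integral of a stationary square-integrable process, so $|B_t-\tilde B_t|_2\le Ct$.

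By (F2), $W-\tilde W$ is a martingale with stationary increments, whose variance at time $t$ is $\kappa t$ for some $\kappa\ge0$. Moreover
$$B_t-\tilde B_t-E[B_t-\tilde B_t\mid\mathcal F_0]=c_H\int_0^t(t-u)^{H-1/2}d(W-\tilde W)_u .$$
Hence $\kappa t^{2H}\le Ct^2$. Letting $t\to0$ gives $\kappa=0$, so $B=\tilde B$.

By (F1) and continuity, $S_b=S_c$ on $\mathbb V$. Using sources which vanish on $(-\infty,0]$, we get $M_bx=M_cx$ for continuous $x$ with $x_0=0$. This extends to all locally bounded $x$ by continuity in $L^1_{\rm loc}$. Lemma 1 concludes the proof. ∎

## 4 Discrete observation

We observe $X^1$ at the times $i\Delta_n$, $0\le i\le n$, where $T=n\Delta_n\to\infty$. Let $X^{(n)}$ be the linear interpolation of the data, extended as a constant after $T$.

Fix a large number $L$ and any sequence $L_k\ge(k!)^2$. Let $\mathcal B$ be the set of $b\in C^\infty(\mathbb R)$ such that
$$b(0)=0,\qquad L^{-1}\le b'\le L,\qquad b''=0\text{ outside }[-L,L],\qquad\sup|b^{(k)}|\le L_k\quad(k\ge2).$$
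This set is compact for $\|\cdot\|$. For every $k$, its metric entropy at scale $\eta$ is $O(\eta^{-1/k})$ [KT]. The initial values $X^j_0\in[-L,L]$ are unknown.

### 4.1 Consistent estimation of the whole cascade

Let $\Theta$ be the compact set of parameters $\vartheta=(H,\sigma,b)$ with $H\in[L^{-1},1-L^{-1}]$, $\sigma\in[L^{-1},L]$, $p\le L$ and $b\in\mathcal B^p$. Let $\pi_\vartheta$ be the law of the stationary output on $C[0,\infty)$. Choose $\check\vartheta_n\in\Theta$ to minimize the Prokhorov distance between $\pi_\vartheta$ and
$$\hat\pi_n=\frac1T\int_0^T\delta_{X^{(n)}_{s+\cdot}}\,ds.$$

**Theorem 3.** *If $(H,\sigma,b)\in\Theta$ and $\Delta_n\to0$, then almost surely every limit point of $\check\vartheta_n$ has the form $(H,\sigma,c)$ with $c\sim b$.*

**Proof.** Take a bounded Lipschitz functional of the path on a compact time interval. Interpolation changes its time average by at most a constant times the time average of a truncated modulus of continuity. By (3) and the ergodic theorem, this error tends to zero, and $\hat\pi_n\to\pi_\vartheta$ almost surely.

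The law of $B$ in $\mathbb V$ is weakly continuous in $H$: its covariance is continuous, and tightness follows from Kolmogorov's criterion and self-similarity. By (2), $\vartheta\mapsto\pi_\vartheta$ is continuous. Each limit point of $\check\vartheta_n$ therefore has the true output law, and Theorem 2 applies. ∎

### 4.2 The fast estimator and two preparatory lemmas

From now on $p\ge2$ is known, while $H\in(0,1)$ and $\sigma>0$ are fixed but unknown. The true cascade belongs to the compact set
$$\mathcal R=\{b\in\mathcal B^p:\ \operatorname{osc}b_j'+\operatorname{osc}b_{j+1}'\ge L^{-1}\text{ for }1\le j<p\},$$
where $\operatorname{osc}=\sup-\inf$.

For a *candidate* $(c,z)\in\mathcal B^p\times[-L,L]^p$ and a path $x$, put $z_{p+1}=0$ and
$$Z^1_t=z_1+x_t-x_0,\qquad Z^{j+1}_t=z_{j+1}+Z^j_t-z_j+\int_0^tc_j(Z^j_s)ds.\tag{7}$$
The criterion is $\mathcal C(c,z;x)=\sup_{t\le T}|Z^{p+1}_t|$. Our estimator $(\hat b,\hat z)$ is a measurable minimizer of $\mathcal C(c,z;X^{(n)})$, and $\hat Z^j$ denotes the corresponding reconstructed layers. Elsewhere $Z^j$ is computed with $x=X^1$. For the true candidate, $Z^j=X^j$.

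All constants below are uniform in $b$, in the initial values and in the candidate.

Let $\bar x=2L^4\mathbf 1_{[1,2]}$. Given $K,\beta>0$, call a time $s$ *good* if the following conditions hold.

1. $|Y^i_s|<\beta$ for all $i<p$.
2. $\int_0^2|X^1_{s+t}-\bar x_t|\,dt<\beta$.
3. On every closed subinterval of $[s,s+2]$ of length $\beta$, the output takes a value above $K$ and a value below $-K$.

We show that just after a good time, the integral of a wrong drift is sensitive to the source. Fix an index $j\le p$, a drift $c_j\in\mathcal B$, a number $a$, and a number $\alpha$ with $\mu:=1+\alpha\in[L^{-2},L^2]$. If $j=1$, take $\alpha=0$ and drop the terms containing it. Put
$$Y=Y^{j-1},\qquad\tilde Z=X^j+\alpha Y,\qquad\nu=c_j'(a)/\theta_j,$$
$$\psi(\zeta)=c_j(\zeta+a)-c_j(a)-\nu b_j(\zeta),\qquad\omega=|\alpha|+\|\psi\|.$$
Let $J(e)$ be the derivative of $\int_0^{t_*}[c_j(\tilde Z+a)-\nu b_j(X^j)]dt$ in the source direction $e$. By (4) and (5), $J(e)=\int g_{p+1}e$, where the recursion starts from
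$$g_j=\psi'(\tilde Z)+\nu\big[b_j'(\tilde Z)-b_j'(X^j)\big]+\alpha q\,b'_{j-1}(X^{j-1}),\qquad q=\Pi_{j-1}\big(c_j'(\tilde Z+a)\big).\tag{8}$$

**Lemma 4.** *For each $C_0$ there are $K,\beta,C$ with the following property. If $b\in\mathcal R$, $|a|\le C_0$ and $s\le t_*-3$ is good, then $\sup_{[s,s+2]}|g_{p+1}|\ge\omega/C$.*

**Proof.** Shift time so that $s=0$. Put
$$\eta=\sup_{[0,2]}|g_{p+1}|,\qquad M=\omega+\max_{i\ge j}\sup_{[0,2]}|P_i|.$$
Write $u\approx v$ if $|u-v|\le C(\eta+\beta M)$, with $C$ independent of $K$ and of $\beta\le1$. On $[0,2]$ we have $C^{-1}\le q\le C$ and $|\dot q|\le C$.

For $i<p$, let $\bar Y^i$ solve $\dot{\bar Y}^i=b_i(\bar x+\sum_{k<i}\bar Y^k)$, starting from zero. Gronwall's lemma gives $|Y^i-\bar Y^i|\le C\beta$ on $[0,2]$. Each $\bar Y^i$ is Lipschitz, vanishes on $[0,1]$, and satisfies $2L^3\le\bar Y^i_2\le C$. Define
$$\begin{aligned}\Phi(t,\zeta)={}&c_j'(\zeta+a)-\nu b_j'(\zeta-\alpha Y_t)+\alpha q_tb'_{j-1}(\zeta-\mu Y_t)\\&-\sum_{i=j}^pP_i(t)\,b_i'(\zeta-\alpha Y_t+X^i_t-X^j_t).\end{aligned}$$
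By (5), $\Phi(t,\tilde Z_t)=g_{p+1}(t)$. Also $\Phi(t,\zeta)\approx\Phi(t',\zeta)$ when $|t-t'|\le\beta$.

All shifts in the definition of $\Phi$ are bounded independently of $K$, and so is $\tilde Z-X^1$. Hence $\Phi(t,\cdot)$ is constant on each side of a fixed compact interval. For large $K$, the process $\tilde Z$ crosses this interval during every time interval of length $\beta$. Therefore
$$\Phi(t,\zeta)\approx0\qquad(0\le t\le2,\ \zeta\in\mathbb R).\tag{9}$$

*The functions $P_i$.* The processes $X^i$, $i\le p$, and $\tilde Z$ are $O(\beta)$ in $L^1[0,1]$. Thus $P_i\approx\bar P_i$ on $[0,1]$, where the polynomials $\bar P_i$ solve
$$\dot{\bar P}_i=-\sum_{k>i}\theta_k\bar P_k,\qquad\bar P_i(0)=P_i(0).$$
Likewise $\theta_{j-1}q_t=c_j'(a)+\kappa e^{\theta_{j-1}t}+O(\beta)$ for some $\kappa$. At $\zeta=0$, (9) becomes
$$\alpha c_j'(a)+\alpha\kappa e^{\theta_{j-1}t}\approx\sum_{i=j}^p\theta_i\bar P_i(t)\qquad(0\le t\le1).$$
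On the right, $P_k(0)$ multiplies a polynomial of degree $k-j$ with leading coefficient $\pm\theta_j\cdots\theta_k/(k-j)!$. The functions $1,t,\dots,t^p,e^{\theta t}$ are linearly independent, uniformly for $\theta\in[L^{-1},L]$. Hence $P_i(0)\approx0$ for $i>j$, and $P_j(0)\approx\alpha\nu$. By (5), these relations extend to $[0,2]$. Writing $\bar Y=\bar Y^{j-1}$, we reduce (9) to
$$c_j'(\zeta+a)+\alpha q_tb'_{j-1}(\zeta-\mu\bar Y_t)\approx\mu\nu\,b_j'(\zeta-\alpha\bar Y_t).\tag{10}$$

*The number $\alpha$.* Let $j\ge2$ and $y=\bar Y_2$. Subtract (10) at $t=0$ from (10) at $t=2$:
$$\alpha\big[q_2b'_{j-1}(\zeta-\mu y)-q_0b'_{j-1}(\zeta)\big]\approx\mu\nu\big[b_j'(\zeta-\alpha y)-b_j'(\zeta)\big].$$
When $|\zeta-\mu y|\le L$, we have $\zeta\ge L$ and $\zeta-\alpha y\ge L$. Only the first term then varies with $\zeta$, so $\alpha\operatorname{osc}b'_{j-1}\approx0$.

It follows that the oscillation of the left side over $\mathbb R$ is $\approx0$. The right side vanishes for large $\zeta$, so it is $\approx0$ everywhere. Summing along progressions of step $\alpha y$, which have at most $C/|\alpha|$ nonzero terms, gives $\alpha\operatorname{osc}b_j'\approx0$. Since $b\in\mathcal R$, we conclude that $\alpha\approx0$.

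Now (10) at $t=0$ gives $\psi'\approx0$. Altogether $M\le C(\eta+\beta M)$, and we choose $\beta\le1/(2C)$. ∎

Fix $0<\varepsilon<1-H$ and set
$$\Lambda=\log T,\qquad\tau=T^{-\varepsilon/(20p^2)},\qquad Q=\tau^{-2},\qquad H'=H\big(1-\tfrac H{2p}\big).$$
Take $C_1=2pC\,E\Xi_0+1$, with $C$ as in (3). Take $C_0=L^4(C_1+2)$, and then $K,\beta$ from Lemma 4.

We use the $p$ *scales* $\ell=TQ^{1-2k}$, $1\le k\le p$. A *window* of scale $\ell$ is an interval $[t_0,t_0+\ell]\subset[0,T]$ with $t_0\in\{\ell,2\ell,\dots\}$. It is *rich* if:

- the average of $\sum_{i\le p}|X^i|$ over the window is at most $C_1$;
- the interval $[t_0,t_0+\ell/Q]$ contains at least $\kappa_0\ell/Q$ good times, pairwise more than $2$ apart.

Let $\Omega_T$ be the event that every scale has at least $Q/4$ rich windows and that, for $i\le p$ and $s,t\in[0,T]$ with $|t-s|\le1$,
$$|X^i_t|\le\Lambda,\qquad|X^i_t-X^i_s|\le\Lambda|t-s|^{H'},\qquad|\sigma B_t|\le\Lambda T^H.\tag{11}$$

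**Lemma 5.** *If $\kappa_0>0$ is small enough, then $P(\Omega_T)\to1$, uniformly in $b\in\mathcal R$ and in the initial values.*

**Proof.** The bounds (11) follow from (3), self-similarity, Fernique's theorem and a union bound over unit intervals.

By adding narrow spikes to an approximation of $\bar x$, construct a continuous path $x$ which vanishes on $(-\infty,0]$ and satisfies conditions 2 and 3 at $s=0$. Given $b$, let $v=M_bx$ on $[0,2]$, extended by constants on both sides. For the source $v$, the time $0$ is good.

The three conditions are open. By (2) and (3), there is $\kappa>0$ such that, for large $T$ and $\Xi_0\le\Lambda$, every $s\ge\sqrt T$ with
$$\|\sigma(B_{s+\cdot}-B_s)-v\|_{\mathbb V}<\kappa$$
is good for all cascades within distance $\kappa$ of $b$. This stationary event has positive probability by (F1). Finitely many such neighbourhoods cover $\mathcal R$.

By the ergodic theorem and stationarity, each window is rich with probability tending to one, uniformly. By Markov's inequality, at least half the windows of each scale are rich with probability tending to one. Each scale has at least $Q-2$ windows. ∎

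### 4.3 Rates of convergence

Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Put
$$e_k(t)=\tau^2\chi(t/\tau-k),\qquad0\le k<T/\tau.$$
By (F1), the Gram matrix of the $e_k$ in the Cameron–Martin space of $\sigma B$ is at most $C\tau I$, hence at most $I$ for large $T$. The coordinates of $\sigma B$ along the $e_k$ have the inverse matrix as their covariance. On an enlarged probability space we can therefore write
$$\sigma B=B'+\sum_k\gamma_ke_k,$$
where the $\gamma_k$ are independent standard normal variables, independent of $B'$. Let $\Gamma$ be the cube $\{\max_k|\gamma_k|\le\Lambda\}$. Then $P(\gamma\in\Gamma)\to1$.

For a candidate, write
$$c_i=(1+\alpha_i)b_i+h_i,\qquad1+\alpha_i=c_i'(0)/\theta_i,\qquad\alpha_0=0,$$
and measure its errors by
$$\delta_i=\|h_i\|+|\alpha_{i-1}|,\qquad N(\lambda)=\max_{1\le i\le p}\delta_i\lambda^{p-i}.$$
Say that the candidate is *accepted* if $\mathcal C(c,z;X^1)\le2\Lambda T^H$.

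Define $U^i=Z^i-X^i-\sum_{l<i}\alpha_lY^l$ for $1\le i\le p+1$. Then $U^1$ is constant, and
$$\dot U^{i+1}-\dot U^i=c_i(Z^i)-(1+\alpha_i)b_i(X^i).\tag{12}$$
Write $c_l(Z^l)-c_l(X^l)=A_l(Z^l-X^l)$, with $A_l\in[L^{-1},L]$. When (11) holds up to constant factors, summing (12) gives
$$\dot U^{i+1}=\sum_{l\le i}A_lU^l+F_i,\qquad|F_i|\le C\Lambda\sum_{l\le i}\delta_l.\tag{13}$$
If the candidate is also accepted, then $|U^{p+1}|\le C\Lambda T^H$. Lemma 9 in the Appendix then yields
$$\sup_{[0,T]}|U^i|\le C\Lambda\,\lambda^{i-p-1}\big(T^H+\lambda N(\lambda)\big)\qquad(C\le\lambda\le T,\ i\le p+1).\tag{14}$$

**Lemma 6.** *For large $T$, every fixed candidate with $N(T)\ge T^{H-1/2+\varepsilon}$ satisfies*
$$P(\Omega_T,\ \gamma\in\Gamma,\ \text{the candidate is accepted})\le2^{-Q/4}.$$

**Proof.** Write $u\prec v$ if $|u|\le C_\kappa T^\kappa v$ for every $\kappa>0$.

Condition on $B'$. We may assume that some $\gamma^0\in\Gamma$ produces a source in $\Omega_T$. Rich windows and good times will refer to this source. By (2), changing $\gamma$ within $\Gamma$ moves each layer by at most $C\Lambda\tau^2$. So the first and third bounds of (11) hold throughout $\Gamma$, up to a factor $2$. The averages over rich windows remain at most $C_1+1$.

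*Step 1: choice of a scale.* The smallest index attaining the maximum in $N(\lambda)$ is monotone in $\lambda$ and takes at most $p$ values. For one of the $p$ scales $\ell$, it therefore has a constant value $j$ on $[\ell/Q,\ell Q]$. On this interval
$$\lambda\ge T^{1-\varepsilon/5},\qquad N(\lambda)=\delta_j\lambda^{p-j}\ge T^{H-1/2+4\varepsilon/5}.\tag{15}$$
In particular $\lambda N(\lambda)\ge T^H$ and $\delta_j\ge T^{-p}$. Put
$$m_i=\delta_j\ell^{\,i-j}Q^{-|i-j|}.$$
Maximality at the two endpoints gives $\delta_i\le m_i$. Also $m_{i+1}\ge(\ell/Q)m_i$.

Fix a rich window $[t_0,t_*]$ of this scale. We use the notation of Lemma 4, with $\alpha=\alpha_{j-1}$ and $a=U^j_{t_0}$.

*Step 2: consequences of acceptance.* Suppose that $\gamma\in\Gamma$ and that the candidate is accepted. We claim that
$$|U^i_{t_0}|\le C\Lambda m_i\quad(i\le p),\qquad|a|\le C_0,\qquad\frac{\delta_j}{C\Lambda}\le\omega\le C\Lambda\delta_j.\tag{16}$$
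Apply (14) with $\lambda=\ell Q$ for $i\le j$, and with $\lambda=\ell/Q$ for $i>j$. This gives $|U^i|\le C\Lambda m_i$ on $[0,T]$ for $i\le p+1$. By (13), $|\dot U^j|\le C\Lambda\delta_j/(\ell Q)$. Hence, on the window,
$$|Z^j-\tilde Z-a|\le C\Lambda\delta_j/Q.\tag{17}$$
Let $\langle\cdot\rangle$ denote the average over the window. Integrating (12) for $i=j$ gives
$$\langle c_j(\tilde Z+a)\rangle=(1+\alpha_j)\langle b_j(X^j)\rangle+O(\Lambda\delta_j/Q).$$
Here $\langle b_j(X^j)\rangle=(Y^j_{t_*}-Y^j_{t_0})/\ell=O(\Lambda T^H/\ell)=o(1)$. Since $\langle|\tilde Z|\rangle\le L^2(C_1+1)$, we get $|a|\le L|c_j(a)|\le C_0$.

Next, $c_j(\tilde Z+a)=c_j(a)+\nu b_j(X^j)+O(\Lambda\omega)$ and $|\nu-1-\alpha_j|\le C|a|$. Substituting in the same identity gives
$$|a|\le C\Lambda(\omega+\delta_j/Q).$$
Finally $|\omega-\delta_j|\le\|\psi-h_j\|\le C|a|$, and $|a|\le C\Lambda\delta_j$. This proves (16).

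*Step 3: the derivative of the reconstructed source.* Condition (16) depends only on the coordinates $\gamma_k$ with $k\tau<t_0$. Fix these so that (16) holds, and let the remaining coordinates vary in $\Gamma$. We no longer assume acceptance. By (13) and induction on $i$, the bounds $|U^i|\le C\Lambda m_i$ for $i\le p$, and hence (17), still hold on $[t_0,t_0+3\ell/Q]$.

Differentiate with respect to $\gamma_k$, where $t_0\le k\tau\le t_0+2\ell/Q$. The derivatives $x^i,y^i$ vanish before $k\tau$. Afterwards they are bounded by $C\tau^2e^{-(t-k\tau)/C}$. By (12), the derivatives $u^i$ of $U^{i+1}-U^i$ satisfy
$$\dot u^i=c_i'(Z^i)\sum_{l<i}u^l+f_i,$$
$$f_i=\big[c_i'(Z^i)-(1+\alpha_i)b_i'(X^i)\big]x^i+c_i'(Z^i)\sum_{l<i}\alpha_ly^l.$$
Let $G_i$ solve $\dot G_i=-\sum_{l>i}c_l'(Z^l)G_l$ with $G_i(t_*)=1$. The derivative of $U^{p+1}_{t_*}$ is then
$$\sum_{i\le p}u^i_{t_*}=\sum_{i\le p}\int_{k\tau}^{t_*}G_if_i\,dt .$$
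The coefficients $c_l'$ lie in $[L^{-1},L]$. Downward induction on $i$ therefore shows that $G_i(t)$ is bounded above and below by positive multiples of $(1+t_*-t)^{p-i}$, and that $|\dot G_i|\le C\ell^{p-i-1}$ on the window.

Up to time $t_0+3\ell/Q$ we have $f_i\prec\tau^2m_ie^{-(t-k\tau)/C}$. Later times contribute less than any power of $1/T$. So do the derivatives of $X^{p+1}_{t_*}$ and of the $Y^i_{t_*}$. Each term with $i\ne j$ is consequently
$$\prec\tau^2m_i\ell^{p-i}\le\tau^2N(\ell)/Q.$$
In the term $i=j$, make the following four changes:

- replace $G_j(t)$ by $G_j(k\tau)$;
- replace $Z^j$ by $\tilde Z+a$, using (17);
- drop the terms $\alpha_ly^l$ with $l<j-1$;
- replace $1+\alpha_j$ by $\nu$, using $\int b_j'(X^j)x^j=y^j_{t_*}$.

Each change causes an error $\prec\tau^2N(\ell)/Q$. We obtain
$$\frac{\partial Z^{p+1}_{t_*}}{\partial\gamma_k}-G_j(k\tau)J(e_k)\prec\tau^4N(\ell).\tag{18}$$

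*Step 4: many derivatives have a fixed sign.* All derivatives of $\psi'$ are bounded uniformly. The Landau–Kolmogorov inequality gives $\sup|\psi''|\le C_r\omega^{1-1/r}$ for every integer $r\ge2$. Since $\omega\ge T^{-p-1}$, we have $\psi''\prec\omega$.

By (8) and the exponential decay of the kernels of $\Pi_i$, all the functions $g_i,P_i,\dot P_i$ are $\prec\omega$. The same formulas give two further bounds. At $\gamma^0$, the local $H'$-Hölder constant of $g_{p+1}$ is $\prec\omega$. With $a$ held fixed, replacing $\gamma^0$ by any $\gamma\in\Gamma$ changes $g_{p+1}$ by a quantity $\prec\tau^2\omega$.

Apply Lemma 4 at $\gamma^0$. For each of the separated good times $s$, there is a bump $e_k$ supported in $[s,s+2]$ on whose support $|g_{p+1}|\ge\omega/C$. The sign of $g_{p+1}$ is constant on that support and is the same for all $\gamma\in\Gamma$. Thus $|J(e_k)|\ge\tau^3\omega/C$. By (16) and (18), the corresponding partial derivative has a fixed sign and modulus at least $\tau^3N(\ell)/(C\Lambda)$.

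*Step 5: anti-concentration.* There are at least $\kappa_0\ell/Q$ such coordinates. Let $v$ be the unit vector supported on them, with entries of equal modulus and the corresponding signs. By (15), the derivative of $Z^{p+1}_{t_*}$ along $v$ is at least
$$\frac{\sqrt{\ell/Q}\ \tau^3N(\ell)}{C\Lambda}\ge T^{H+\varepsilon/2}.$$
The cube is convex. On each line parallel to $v$, the set of $\gamma\in\Gamma$ with $|Z^{p+1}_{t_*}|\le2\Lambda T^H$ therefore has length at most $4\Lambda T^{-\varepsilon/2}$, and Gaussian measure at most $1/2$.

Consider the event that (16) holds, that $|Z^{p+1}_{t_*}|\le2\Lambda T^H$, and that $|\gamma_k|\le\Lambda$ whenever $k\tau<t_*$. It depends only on the coordinates with $k\tau<t_*$. Given the coordinates with $k\tau<t_0$, its probability is at most $1/2$. Acceptance with $\gamma\in\Gamma$ implies this event for every rich window. Successive conditioning over $Q/4$ or more windows proves the lemma. ∎

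We can now prove the main estimation result. Put $\hat\theta_j=\hat b_j'(0)$ and $\hat\varphi_j=\hat b_j/\hat\theta_j$.

**Theorem 7.** *Let $p\ge2$, $H\in(0,1)$, $\sigma>0$ and $\Delta_n\le T^{-p/H}$. Put $r_j=p-j+\frac12-H$. For every $\varepsilon>0$, with probability tending to one uniformly in $b\in\mathcal R$ and in the initial values in $[-L,L]^p$,*
$$\|\hat\varphi_j-\varphi_j\|+\sup_{t\le T}|\hat Z^j_t-X^j_t|\le T^{-r_j+\varepsilon}\qquad(1\le j\le p-1),$$
$$|\hat\theta_j-\theta_j|+\|\hat b_j-b_j\|\le T^{-r_{j+1}+\varepsilon}\qquad(1\le j\le p-2).$$

**Proof.** Take a $T^{-p-1}$-net of the set of candidates. The logarithm of its cardinality is $T^{o(1)}$, whereas $Q$ is a positive power of $T$. By Lemmas 5 and 6, with probability tending to one, $\Omega_T$ holds and every accepted point of the net has $N(T)<T^{H-1/2+\varepsilon}$.

On $\Omega_T$ we have $\sup_{[0,T]}|X^{(n)}-X^1|\le\Lambda\Delta_n^{H'}\le\Lambda T^{-p+H/2}$. By (7), interpolation changes $Z^j$ by at most $C\Lambda T^{j-1-p+H/2}$. Moving to the nearest net point changes it by at most $C\Lambda T^{j-2-p}$.

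The true candidate has $\mathcal C(\cdot\,;X^1)\le\Lambda T^H$. By minimality, both $(\hat b,\hat z)$ and its nearest net point are accepted. Their values of $N(T)$ differ by $O(T^{-2})$. The estimator therefore satisfies $N(T)\le2T^{H-1/2+\varepsilon}$, that is,
$$\delta_j\le2T^{-r_j+\varepsilon}\qquad(1\le j\le p).$$
This bounds the errors in the shapes, slopes and drifts. The bound on the paths follows from (14) with $\lambda=T$, the definition of $U^j$, and the interpolation estimate. Since $\varepsilon$ is arbitrary, constants and logarithms can be absorbed. ∎

### 4.4 Optimality of the exponents

Call $b\in\mathcal R$ *interior* if the inequalities on the $b_i'$ and on their oscillations are strict, and if $\sup|b_i^{(k)}|\le L_k/2$ for $k\ge2$. For large $L$ there are interior cascades with $b_p$ linear. Take $b_p(x)=x$ and, for $i<p$, take $b_i'=1+2\chi_0/L$, where $\chi_0$ is a fixed bump of height one in the Gevrey class of order $3/2$.

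**Theorem 8.** *Let $b\in\mathcal R$ be interior, and suppose that $H\le1/2$ or that $b_p$ is linear. Let $1\le j\le p-1$. There is $\kappa>0$ such that, for large $T$, every estimator $\tilde\varphi_j$ based on $(X^1_t)_{t\le T}$ satisfies*
$$\sup P\big(\|\tilde\varphi_j-\varphi_j\|\ge\kappa T^{-r_j}\big)\ge\tfrac14 .$$
*The supremum is over the initial values in $[-L,L]^p$ and the cascades in $\mathcal R$ within distance $T^{-r_j}$ of $b$. If $j\ge2$, the same bound holds for estimators of $\theta_{j-1}$. In particular, for every $H\in(0,1)$, the exponents for the shapes, slopes and drifts in Theorem 7 are minimax over $\mathcal R$.*

**Proof.** We compare $b$, started at zero, with an alternative $(c,z)$ depending on a small number $\eta$. Components which are not mentioned are left unchanged.

For the shape, take $c_j=b_j+\eta h$. Here $h\ne0$ is a linear combination of two bumps of Gevrey order $3/2$ in $(0,L)$, chosen so that $Eh(\bar X^j_0)=0$. Put $F=\eta h(X^j)$.

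For the slope, take $c_{j-1}=(1+\eta)b_{j-1}$ and $z_j=a$. Put
$$F=b_j(X^j+\eta Y^{j-1}+a)-b_j(X^j).$$
Since $b_j'\ge L^{-1}$, we can choose $a=O(\eta)$ so that $F$ has stationary mean zero.

In both cases $c\in\mathcal R$, and the quantity to be estimated changes by at least $\eta/C$. Compute $Z$ from (7) under the law given by $b$, and let $D^i=Z^i-X^i$. Then $X^1$ is the output of $(c,z)$ driven by $\sigma B+D^{p+1}$. By data processing, it suffices to apply (F4) to $D^{p+1}/\sigma$.

For $i\le j$, we have $|D^i_t|_4+|\dot D^i_t|_4\le C\eta$. Moreover $\dot D^{j+1}=\dot D^j+F$. Lemma 10 in the Appendix gives
$$|D^{j+1}_t-D^{j+1}_s|_4\le C\eta|t-s|^{1/2},\qquad|\dot D^{j+1}_t|_4\le C\eta.$$
For $i>j$ we have $|\dot D^{i+1}|\le|\dot D^i|+L|D^i|$. By induction, on $[0,T]$,
$$|D^i_t|_4+|\dot D^{i+1}_t|_4\le C\eta T^{i-j-1/2}\qquad(j<i\le p).$$
Put $m=\eta T^{p-j-1/2}$. If $H\le1/2$, (F4) bounds the relative entropy by $Cm^2T^{2-2H}$.

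If $H>1/2$, then $b_p$ is linear and $\dot D^{p+1}=\theta_pD^p+\dot D^p$. We claim that
$$|\dot D^{p+1}_t-\dot D^{p+1}_s|_2\le CmT^{-1/2}|t-s|^{1/2}.$$
For the term $D^p$ this follows from the preceding estimates. The other term is
$$\dot D^p=\sum_{i<p}\big[c_i(X^i+D^i)-b_i(X^i)\big].$$
Its norm is $O(mT^{-1/2})$, which settles the case $|t-s|\ge1$. For $|t-s|\le1$, the increment of its $i$th summand is at most
$$C(\eta+|D^i_s|)\,|X^i_t-X^i_s|+C|D^i_t-D^i_s|.$$
Here $\eta+|D^i|_4+|\dot D^i|_4\le CmT^{-1/2}$ and $|X^i_t-X^i_s|_4\le C|t-s|^H$. This proves the claim, and (F4) again gives the bound $Cm^2T^{2-2H}$.

In all cases the relative entropy is at most $C(\eta T^{r_j})^2$. Take $\eta$ to be a small multiple of $T^{-r_j}$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. Le Cam's two-point argument concludes the proof. ∎

## 5 Appendix

We prove the two auxiliary estimates used in Section 4.

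**Lemma 9.** *There is $C=C(L,p)$ with the following property. On an interval of length $\lambda\ge C$, let $U^1$ be constant, and let*
$$\dot U^{i+1}=\sum_{l\le i}A_lU^l+F_i\qquad(1\le i\le p),$$
*where the measurable functions $A_l$ take values in $[L^{-1},L]$. Then*
$$\max_{i\le p}\lambda^{p+1-i}\sup|U^i|\le C\Big(\sup|U^{p+1}|+\sum_{i\le p}\lambda^{p+1-i}\sup|F_i|\Big).$$

**Proof.** Rescale to $[0,1]$ by $u^i(s)=\lambda^{p+1-i}U^i(\lambda s)$. Then
$$\dot u^{i+1}=\sum_{l\le i}\lambda^{l-i}A_lu^l+\lambda^{p+1-i}F_i.$$
If the assertion fails, there is a sequence of such systems with $\lambda\to\infty$ and $\max_{i\le p}\sup|u^i|=1$, in which $u^{p+1}$ and the forcing terms tend to zero uniformly. The derivatives are bounded. Along a subsequence, the $u^i$ converge uniformly and the coefficients converge weakly-$*$ to functions $\bar A_i\ge L^{-1}$.

The limit satisfies $\dot u^{i+1}=\bar A_iu^i$ and $u^{p+1}=0$. Hence $u^p=\dots=u^1=0$, a contradiction. ∎

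**Lemma 10.** *Let $b\in\mathcal B^p$ and $j\le p-1$. Suppose that $H\le1/2$ or that $b_p$ is linear. Let $F$ be a smooth function of $(X^{j-1},X^j)$, or of $X^1$ if $j=1$, with stationary mean zero and $|F(x)|+|\nabla F(x)|\le1+|x|$. Then*
$$\Big|\int_s^tF\,du\Big|_4\le C(t-s)^{1/2}\qquad(0\le s\le t).$$

**Proof.** Let $A=\int_s^tF\,du$. By (3), $|EA|\le C\min(1,t-s)$. Take $t_*=t$. By (4), the derivative of $A$ has the form $\int g_jx^j$, with
$$\|g_j\|_{L^2}^2\le C\int_s^t|\nabla F|^2du.$$
By (5), it equals $\int P_p\,de$, and $\|P_i\|_{W^{1,2}}\le C\|g_j\|_{L^2}$ for $i\ge j$. In view of (F3) and (3), it remains to show that $\|P_p\|_{\mathcal H}\le C\|g_j\|_{L^2}$. All functions are extended by zero outside $[0,t_*]$.

If $R\in W^{1,2}[0,t_*]$ vanishes at $t_*$, then
$$\widehat{\dot R}(\xi)=\mathrm i\xi\hat R(\xi)-R(0),\qquad|R(0)|\le\|R\|_{W^{1,2}}.$$
With $R=P_p$, this bounds the contribution of $|\xi|\ge1$, because $|\xi|^{-1-2H}$ is integrable there.

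For $H\le1/2$, Plancherel's identity bounds the contribution of $|\xi|\le1$. For $H>1/2$, linearity of $b_p$ gives $\theta_pP_p=\dot P_p+g_p=\dot P_p-\dot P_{p-1}$. Thus $P_p=\dot R$ with $R=(P_p-P_{p-1})/\theta_p$. The displayed identity then gives the required bound, because $|\xi|^{1-2H}$ is integrable at zero. ∎
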